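# An Elementary Proof of the Convergence Rates for the Mean Shift Smoothing Spline

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the convergence rates announced by Kong, Bondell and Shen (2018) for a smoothing spline with LASSO-penalized mean shifts. We assume Gaussian errors, a regression function with square integrable second derivative, and i.i.d. covariates from any nondegenerate distribution on $[0,1]$. There are $s_0=o(n^{3/5}/\log n)$ outliers of arbitrary size, whose indices do not depend on the covariates. With a smoothing parameter of order $n^{-4/5}$, the regression function is estimated at rate $n^{-2/5}$ and the shifts with mean squared error $O(s_0\log n/n)$. The proof uses one counting inequality, one chi-square bound and convexity. The original statement prints the smoothing parameter as $n^{-9/10}$, and we show that it is false with that value. If the design density is bounded below, the bound for the shifts survives at the printed value, but the best rate that can be guaranteed for the function is $n^{-31/80}$.

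## 1 Introduction

A few grossly wrong responses can ruin a least squares fit. One remedy is to give every observation its own mean shift and to penalize the shifts, so that most are estimated as zero (Gannaz, 2006; She and Owen, 2011). Mateos and Giannakis (2012) and Kong, Bondell and Shen (2018), hereafter KBS, combined this device with smoothing splines. The main theorem of KBS states that the function and the shifts are each estimated at the rate available when the other is known.

KBS sketch a reduction to the partial linear model of Müller and van de Geer (2015). That theory rests on entropy bounds, symmetrization, contraction and concentration for empirical processes. It also treats i.i.d. rows in the linear design, and gives the rate $n^{-2/5}$ in the regime $s_0\log p/n=o(n^{-4/5})$. It therefore does not directly cover an identity design with the number of outliers that KBS allow.

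Several related results are available. Cox (1983) and Kalogridis (2020, 2026) study penalized M-estimators with a fixed loss and identically distributed errors. Moradi, Akbarinodehi and Maddah-Ali (2025) study ordinary smoothing splines under bounded corruptions at arbitrary positions. Closest to our setting is Chinot (2020), who uses localized complexity bounds to show that label outliers add a multiple of $s_0/n$ to the error of a penalized Huber estimator. His clean-data rate also involves the Lipschitz constant of the loss, which here grows like $\sqrt{\log n}$.

In this paper, we prove both bounds of KBS directly, after correcting the exponent of the smoothing parameter. Two observations keep the proof short. First, the outlier threshold diverges, so a crude bound on the supremum norm already makes the loss exactly quadratic at every clean observation. Second, counting points in quantile cells handles both the random design and the positions of the outliers. No empirical process theory is needed, and no result of KBS or of Müller and van de Geer is used.

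The individual devices are known. The link between penalized shifts and Huber's loss appears in Gannaz (2006) and She and Owen (2011). Localizing along a segment by convexity is van de Geer's technique, also used by Müller and van de Geer (2015). Norms depending on the smoothing parameter, and comparisons of sums with integrals through total variation, follow Eggermont and LaRiccia (2009). Chinot (2020) also controls the outliers through the bounded slope of the loss. The order of the trace in Lemma 2 is classical (Wahba, 1990).

Section 2 defines the estimator, Section 3 states the results, and Section 4 offers some remarks. Section 5 contains the proofs, and the main theorem needs only Sections 5.1–5.3.

## 2 Methodology

We observe
$$y_i=f_0(x_i)+\gamma_{0i}+\epsilon_i,\qquad x_i\in[0,1],\quad i=1,\dots,n.$$
Let $S=\{i:\gamma_{0i}\ne0\}$ be the set of outliers and $s_0=|S|$. Let $W$ be the Sobolev space of functions $f$ on $[0,1]$ with $f'$ absolutely continuous and $J^2(f)=\int_0^1(f'')^2<\infty$. The estimator $(\hat f,\hat\gamma)$ of KBS minimizes
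$$\frac1n\sum_{i=1}^n\{y_i-f(x_i)-\gamma_i\}^2+\kappa\sum_{i=1}^n|\gamma_i|+\lambda J^2(f)\tag{1}$$
over $W\times\mathbb R^n$.

Put $\tau=n\kappa/2$, and let $\Theta(z)=\operatorname{sgn}(z)(|z|-\tau)_+$ be the soft threshold. For fixed $f$, the unique best shift is $\gamma_i=\Theta(y_i-f(x_i))$. Substituting it in (1) shows that $\hat f$ minimizes
$$F(f)=\frac1n\sum_{i=1}^n\rho(y_i-f(x_i))+\lambda J^2(f),$$
where $\rho(z)=z^2$ for $|z|\le\tau$ and $\rho(z)=2\tau|z|-\tau^2$ otherwise. This is Huber's loss. It is convex, and $\rho'(z)=2\{z-\Theta(z)\}$.

For vectors we write $(a,b)_n=n^{-1}\sum_i a_ib_i$ and $\|a\|_n^2=(a,a)_n$. The same notation applies to a function through its values at the $x_i$. For a distribution $P$ we write $\|g\|_P^2=\int g^2\,dP$.

## 3 Asymptotic Theory

We work under the following conditions.

**(A1)** The errors $\epsilon_i$ are independent $N(0,1)$ variables.

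**(A2)** The function $f_0$ belongs to $W$.

**(A3)** The number of outliers satisfies $s_0\log n/n=o(n^{-2/5})$.

**(A4)** The $x_i$ are independent of the errors and are i.i.d. from a fixed distribution $P$ on $[0,1]$ that is not a point mass. The set $S$ is nonrandom.

Conditions (A1)–(A3) are those of KBS, with "twice differentiable" read as $J(f_0)<\infty$, as in the theorem they invoke. Condition (A4) spells out the design, which their statement leaves implicit. Müller and van de Geer assume i.i.d. covariates, and the simulations of KBS use them with randomly chosen outliers. A set $S$ drawn independently of the covariates and errors is covered by conditioning. Section 5.5 shows that neither finite roughness nor a design condition can be omitted.

**Theorem 1.** *Assume (A1)–(A4). Let $\kappa=c_1\sqrt{\log n}/n$ and $\lambda=c_2n^{-4/5}$, where $c_1>4$ and $c_2>0$. For all large $n$, with probability at least $1-2n^{-1}+6e^{-n}$, a minimizer of (1) exists and every minimizer satisfies*
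$$\max\{\|\hat f-f_0\|_n,\ \|\hat f-f_0\|_P\}\le C_1n^{-2/5},\qquad \|\hat\gamma-\gamma_0\|_n^2\le c_1^2\,\frac{s_0\log n}{n}.\tag{2}$$
*Here $C_1$ depends only on $c_2$ and $J(f_0)$. On the same event, $\hat\gamma_i=0$ for $i\notin S$, and $|\hat\gamma_i-\gamma_{0i}|\le c_1\sqrt{\log n}$ for $i\in S$.*

The first bound covers both the empirical and the population reading of the norm in KBS. It gives the Lebesgue $L_2$ norm too when $P$ has a density bounded below. The second bound concerns the rescaled shifts $n^{-1/2}\gamma$, as in Section 8 of KBS. This scaling is unavoidable, because each shift is observed once with unit noise. The last assertion goes beyond their statement: no clean point is flagged, and every shift larger than $c_1\sqrt{\log n}$ in absolute value is detected.

Theorem 1 differs from the printed theorem in taking $\lambda$ of order $n^{-4/5}$ rather than $n^{-9/10}$. The next result shows that a correction is necessary, and describes what holds at the printed value.

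**Theorem 2.** *Assume (A1)–(A4). Let $\kappa=c_1\sqrt{\log n}/n$ and $\lambda=c_2n^{-9/10}$, where $c_1,c_2>0$.*

*(a) If $c_1>4$ and $P$ has a density bounded away from zero on $[0,1]$, then all conclusions of Theorem 1 hold with $n^{-31/80}$ in place of $n^{-2/5}$.*

*(b) Let $P$ be uniform, $f_0=0$ and $\gamma_0=0$. There is $c>0$ such that, with probability tending to one, every minimizer with $\hat\gamma=0$ satisfies $\min\{\|\hat f\|_n,\|\hat f\|_P\}\ge cn^{-31/80}$.*

When $s_0=0$, the second bound in (2) forces $\hat\gamma=0$. Since $31/80<2/5$, part (b) refutes the printed statement in either norm and for every choice of constants.

## 4 Discussion

The proof bounds the error of $\hat f$ by a multiple of
$$\frac{\lambda^{-1/8}}{\sqrt n}+\sqrt\lambda\,J(f_0)+\frac{s_0\sqrt{\log n}}{n}.$$
The first two terms are the usual noise and bias of a smoothing spline, and they balance at $\lambda\asymp n^{-4/5}$. The third is the cost of the outliers, which (A3) makes negligible.

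The good event depends on $\gamma_0$ only through $S$, so the sizes of the shifts may be chosen after seeing the data. The design enters only through the cell counts in Lemma 1. Thus the proof also covers $x_i=i/n$, with $P$ uniform, provided that each of $\lceil s_0/(48\log n)\rceil$ equal subintervals of $[0,1]$ contains at most $96\log n$ outliers. We do not treat nonconvex penalties or data-driven tuning.

## 5 Proofs

Throughout, $\lambda=c_2n^{-\alpha}$ with $\alpha\in\{4/5,9/10\}$, and $n$ is large. Set
$$\|g\|_\lambda^2=\|g\|_n^2+\lambda J^2(g),\qquad \|g\|_*=\|g\|_\infty+\|g'\|_\infty,\qquad m=\lceil\lambda^{-1/4}\rceil .$$
Every $g\in W$ is an affine function plus a remainder $R$ with $|R|,|R'|\le J(g)$. Since $P$ is not a point mass, $\|\cdot\|_P$ and $\|\cdot\|_*$ are equivalent norms on the affine functions. Hence there is $K=K(P)$ such that
$$\|g\|_*\le K\{\|g\|_P+J(g)\}\qquad(g\in W).\tag{3}$$

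### 5.1 The design

**Lemma 1.** *With probability at least $1-4n^{-2}$, every $g\in W$ satisfies*
$$\|g\|_P\le2\|g\|_\lambda,\qquad \|g\|_*\le3K\lambda^{-1/2}\|g\|_\lambda,\qquad \frac1n\sum_{i\in S}|g(x_i)|\le\Big(\frac{4s_0}n+\frac1{\sqrt n}\Big)\|g\|_\lambda .$$

*Proof.* We may write $x_i=Q(U_i)$, where $Q$ is the quantile function of $P$ and the $U_i$ are independent uniform variables. Put $L=48\log n$. Fix a set $A$ of $k\ge1$ indices and divide $(0,1)$ into $N=\lceil k/L\rceil$ equal cells.

The number of $i\in A$ with $U_i$ in a given cell is binomial with mean $\mu=k/N\le L$. By Chernoff's bounds, it exceeds $2L$ with probability at most $e^{-L/3}$. If $k\ge L$, then $\mu\ge L/2$, and the count is below $\mu/2$ with probability at most $e^{-\mu/8}\le n^{-3}$. So, outside an event of probability $2n^{-2}$, all counts are at most $2L$ and, if $k\ge L$, at least $\mu/2$.

Let $\phi\ge0$ be absolutely continuous, and put $P\phi=\int\phi\,dP$ and $V(\phi)=\int_0^1|\phi'|$. Let $a_j$ and $b_j$ be the infimum and supremum of $\phi\circ Q$ on the $j$th cell. Then $\sum_j a_j\le N\,P\phi\le\sum_j b_j$. Since $Q$ is monotone, $\sum_j(b_j-a_j)\le V(\phi)$. The bounds on the counts therefore give
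$$\frac k2P\phi-\frac L2V(\phi)\ \le\ \sum_{i\in A}\phi(x_i)\ \le\ 2(k+L)P\phi+2LV(\phi),\tag{4}$$
where the left inequality requires $k\ge L$. We work on the event that this holds for $A=\{1,\dots,n\}$ and for $A=S$, the case $S=\emptyset$ being trivial.

Take $A=\{1,\dots,n\}$ and $\phi=g^2$. By (3), $V(g^2)\le\frac12\|g\|_*^2\le K^2\{\|g\|_P^2+J^2(g)\}$. For large $n$ we have $K^2L/n\le\lambda\le\frac12$, so the left inequality gives
$$\|g\|_P^2\le2\|g\|_n^2+\tfrac12\|g\|_P^2+\lambda J^2(g).$$
This proves the first claim, and (3) then gives the second.

Finally, take $A=S$ and $\phi=|g|$. The right inequality gives
$$\sum_{i\in S}|g(x_i)|\le2s_0\|g\|_P+2L\|g\|_*\le(4s_0+6KL\lambda^{-1/2})\|g\|_\lambda ,$$
and $6KL\lambda^{-1/2}\le\sqrt n$ for large $n$. ∎

On this event, $\|\cdot\|_\lambda$ is a Hilbert norm equivalent to the usual norm of $W$. The criterion (1) is then continuous, convex and coercive, so it has a minimizer.

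### 5.2 The noise

**Lemma 2.** *Condition on a design in the event of Lemma 1. With probability at least $1-e^{-3m/4}$, every $g\in W$ satisfies $(\epsilon,g)_n\le3\sqrt{m/n}\,\|g\|_\lambda$.*

*Proof.* Let $W_0$ be the closed subspace of functions vanishing at $0,1/m,\dots,1$. It has codimension $m+1$. If $g\in W_0$, then $g'$ has a zero between any two adjacent grid points, by Rolle's theorem. Hence $|g'|\le m^{-1/2}J(g)$, and
$$|g(x)|\le m^{-3/2}J(g)\le\sqrt m\,\|g\|_\lambda .$$
Choose a $\|\cdot\|_\lambda$-orthonormal basis $e_0,e_1,\dots$ of $W$ such that the $e_j$ with $j>m$ form a basis of $W_0$. Parseval's identity, applied to evaluation at $x$ on $W_0$, gives $\sum_{j>m}e_j(x)^2\le m$. Therefore $\sum_j\|e_j\|_n^2\le(m+1)+m\le3m$.

Let $Z=\sup\{\sqrt n\,(\epsilon,g)_n:\|g\|_\lambda\le1\}$. Then $Z^2=n\sum_j(\epsilon,e_j)_n^2$ is a nonnegative quadratic form in $\epsilon$, with trace $\sum_j\|e_j\|_n^2\le3m$. Its eigenvalues $\eta_i$ are at most one, because $Z^2\le\sum_i\epsilon_i^2$ by Cauchy–Schwarz. Since $1-\eta/2\ge e^{-\eta}$ on $[0,1]$,
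$$E\,e^{Z^2/4}=\prod_i(1-\eta_i/2)^{-1/2}\le e^{3m/2}.$$
Markov's inequality gives $\Pr(Z^2>9m)\le e^{-3m/4}$. ∎

### 5.3 Proof of Theorem 1

Suppose that the conclusions of Lemmas 1 and 2 hold and that $\max_i|\epsilon_i|\le2\sqrt{\log n}$. As $\Pr(|\epsilon_i|>z)\le e^{-z^2/2}$, this fails with probability at most $4n^{-2}+e^{-3m/4}+n^{-1}$, which is below $2n^{-1}-6e^{-n}$ for large $n$.

Put $b=\tau-2\sqrt{\log n}$. Since $\tau=c_1\sqrt{\log n}/2$ and $c_1>4$, we have $b\to\infty$. Let $g=t(\hat f-f_0)$, where $t$ is the largest number in $(0,1]$ for which $\|g\|_\infty\le b$. Define
$$z_i=\gamma_{0i}+\epsilon_i-g(x_i),\qquad u_i=\Theta(z_i)-\gamma_{0i}.$$
Because $|\epsilon_i-g(x_i)|\le\tau$ and $|\Theta(z)-z|\le\tau$,
$$u_i=0\quad(i\notin S),\qquad |u_i|\le2\tau\quad(i\in S).\tag{5}$$

The convex function $v\mapsto F(f_0+vg)$ is minimized at $v=1/t\ge1$, so its derivative at $v=1$ is at most zero. Since $\rho'(z_i)/2=\epsilon_i-g(x_i)-u_i$, this says that
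$$\|g\|_\lambda^2\le(\epsilon,g)_n-(u,g)_n-\lambda\int_0^1f_0''g'' .$$
We bound the first term by Lemma 2, the second by (5) and Lemma 1, and the third by Cauchy–Schwarz. The result is
$$\|g\|_\lambda\le r:=3\sqrt{\frac mn}+2\tau\Big(\frac{4s_0}n+\frac1{\sqrt n}\Big)+\sqrt\lambda\,J(f_0).\tag{6}$$

The middle term of $r$ is $o(n^{-2/5})$ by (A3). With $\lambda=c_2n^{-4/5}$ we thus have $r\le Cn^{-2/5}$, where $C$ depends only on $c_2$ and $J(f_0)$. Lemma 1 now gives $\|g\|_\infty\le3K\lambda^{-1/2}r=O(1)$, which is less than $b$ for large $n$. By the choice of $t$, this forces $t=1$.

Hence $g=\hat f-f_0$ and $u=\hat\gamma-\gamma_0$. By (6) and Lemma 1, $\|g\|_n\le r$ and $\|g\|_P\le2r$. All the claims about $\hat\gamma$ follow from (5), since $2\tau=c_1\sqrt{\log n}$. ∎

### 5.4 Proof of Theorem 2

(a) The argument through (6) is unchanged, and now $r=O(n^{-31/80})$. Only the step giving $t=1$ needs a sharper bound. Apply (3) for the uniform distribution, rescaled to an interval of length $w=\lambda^{1/4}$ around an arbitrary point. Since the density of $P$ is bounded below,
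$$\|g\|_\infty\le C\{w^{-1/2}\|g\|_P+w^{3/2}J(g)\}\le3C\lambda^{-1/8}r=O(n^{-11/40}).$$
This is less than $b$ for large $n$, and the proof ends as before.

(b) Work on the events of Lemmas 1 and 2. If $\hat\gamma=0$, then $\hat f$ satisfies the normal equation
$$(\hat f,h)_n+\lambda\int_0^1\hat f''h''=(y,h)_n\qquad(h\in W).\tag{7}$$
Here $y=\epsilon$, so the choice $h=\hat f$ gives $\|\hat f\|_\lambda\le3\sqrt{m/n}$.

Let $\delta=10^{-4}$ and $k=\lfloor\delta m\rfloor$, and let $T$ be the span of $\sin(\pi jx)$ for $1\le j\le k$. For $h\in T$ we have $J(h)\le\pi^2k^2\|h\|_P$. Lemma 1 and $\sqrt\lambda\,m^2\le4$ give $\sqrt\lambda J(h)\le80\delta^2\|h\|_\lambda$. Consequently
$$\|h\|_\lambda\le2\|h\|_n,\qquad \sqrt\lambda J(h)\le160\delta^2\|h\|_n\qquad(h\in T).$$
In particular, the value vectors of $T$ form a $k$-dimensional subspace of $\mathbb R^n$. Projecting $\epsilon$ onto it and normalizing yields $h\in T$ with $\|h\|_n=1$ and $n(\epsilon,h)_n^2\sim\chi_k^2$. With probability tending to one, $(\epsilon,h)_n\ge\frac12\sqrt{\delta m/n}$, and then (7) gives
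$$\|\hat f\|_n\ge(\epsilon,h)_n-\lambda J(\hat f)J(h)\ge\big(\tfrac12\sqrt\delta-480\delta^2\big)\sqrt{m/n}\ge0.004\sqrt{m/n}.$$

For the other norm, use the right inequality of (4) with $A=\{1,\dots,n\}$ and $\phi=\hat f^2$. Together with Lemma 1, it gives
$$\|\hat f\|_n^2\le4\|\hat f\|_P^2+\frac{9K^2L}{n\lambda}\|\hat f\|_\lambda^2=4\|\hat f\|_P^2+o(m/n).$$
Since $\sqrt{m/n}\asymp n^{-31/80}$, both lower bounds follow. ∎

### 5.5 Two examples concerning the conditions

*Some design condition is needed.* Place $\lfloor\sqrt n\rfloor$ outliers at $x=1$ and all other points at $x=0$. The function $f_0=0$ with shifts $2$, and the function $f_0(x)=x$ with shifts $1$, produce the same data. Both satisfy (A2) and (A3), yet their distance in $\|\cdot\|_n$ is of order $n^{-1/4}$.

*Pointwise twice differentiability is not enough.* Fix a nonzero smooth function $\beta$ with compact support in $(0,1)$. Put $h_k(x)=\beta(2^k(x-1/k))$ and $f_0=\sum_{k\ge5}k^{-2}2^{-k}h_k$. The supports are disjoint, and $f_0$ and $f_0'$ are $O(x^2)$ at zero, so $f_0$ is twice differentiable on $[0,1]$.

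Take $P$ uniform, $\gamma_0=0$, $\lambda=c_2n^{-4/5}$, and $h=h_k$ with $2^k\asymp n^{1/5}$. Both $\|h\|_P$ and $\lambda\|h^{(4)}\|_P$ are of order $n^{-1/10}$, and $\|h\|_n=O_p(n^{-1/10})$. If (2) held with probability tending to one, then (7) and integration by parts would give, with $\Delta=\hat f-f_0$,
$$\lambda\int_0^1 f_0''h''=(\epsilon-\Delta,h)_n-\lambda\int_0^1\Delta\,h^{(4)}=O_p(n^{-1/2}).$$
The left side is of exact order $n^{-2/5}/\log^2n$, a contradiction.
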